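\documentclass[letterpaper,12pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[top=1in,right=1.1in,left=1.1in,bottom=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\e}{\varepsilon}
\newcommand{\Tr}{\mathrm{Trim}}
\newcommand{\Cen}{\mathrm{Cen}}

\begin{document}

\title{Limits of Diagnostic Tests for Non-causal Stable Time Series near the Gaussian Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many observations are needed to detect that a zero of a stable autoregression has been placed on the wrong side of the unit circle. The AR polynomial is fixed, its causal version has simple zeros, and the stable exponent $\alpha=2-\e$ tends to two. If $n\e/\{4\log(1/\e)\}\to\lambda\in(0,\infty)$, the total variation distance between the competing models tends to $1-e^{-\lambda}$, whatever the coefficients and the skewness. A rule based on the largest residual attains this bound without knowing the parameters. We then consider residuals computed from the hypothesized coefficients or from a rounded Yule--Walker fit. After trimming at fixed percentiles, the best possible test needs $\e^{-b^*+o(1)}$ observations. The exponent $b^*\in(1,2]$ is explicit and has a phase transition. The usual portmanteau statistics of trimmed or ranked residuals, with a fixed number of lags, need at least $\e^{-2+o(1)}$ observations.
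\end{abstract}

\section{Introduction}

Autoregressive (AR) models with heavy-tailed noise are a standard description of series with occasional large spikes. Examples include network traffic (Resnick, 1997), trading volumes (Andrews et al., 2009) and speculative bubbles (Fries and Zako\"ian, 2019). In the last two the noise is $\alpha$-stable and the model is non-causal, which means that the AR polynomial has zeros inside the unit circle. The position of the zeros decides whether a spike builds up gradually or dies away gradually.

Reflecting zeros across the unit circle preserves the shape of the spectrum. At $\alpha=2$ it also preserves the law of the process, after rescaling the noise, whereas for every $\alpha<2$ the correct position is identifiable; see Breidt and Davis (1992). A fit with misplaced zeros leaves residuals that follow an all-pass model (Breidt et al., 2001). Such residuals are dependent, and a diagnostic test for a non-causal model should be able to notice this.

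Cui, Wu and Fisher (2012), building on Lee and Ng (2010) and Bouhaddioui and Ghoudi (2012), proposed portmanteau tests for non-causal stable AR models. Their tests use trimmed residuals, or the ranks of the residuals or of their squares. They derived null distributions, and regarded $\alpha\ge1.5$ as the range of practical interest. Other procedures for identifying or checking non-causal models are due to Andrews and Davis (2013), Fries and Zako\"ian (2019), and Jasiak and Neyazi (2023). These works do not let the noise approach normality, so they do not say how much data is needed when $\alpha$ is close to two.

We answer this question for a fixed polynomial as $\e=2-\alpha\to0$. The results are as follows.
\begin{itemize}
\item With all the data, the critical sample size is $4\e^{-1}\log(1/\e)$. We find the limiting power envelope and a test that attains it.
\item With residuals trimmed at fixed percentiles, the critical sample size is $\e^{-b^*+o(1)}$ for an explicit $b^*\in(1,2]$. The lower bound holds for every function of the trimmed residuals, so no new portmanteau statistic can recover the loss.
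\item The statistics of Cui et al., with a fixed number of lags, need at least $\e^{-2+o(1)}$ observations. This is essentially the square of the optimal number.
\end{itemize}
In the last two results the residuals come from the hypothesized coefficients or from a rounded Yule--Walker fit. We do not analyze the stable maximum likelihood estimator used by Cui et al.

The closest earlier work that we know is Sokol et al.\ (2014). They studied independent component analysis with Gaussian sources contaminated in a vanishing proportion, and found the critical proportion $n^{-1/2}$ for a Kolmogorov statistic. Our third result is a time series counterpart of theirs. The first two are bounds over all tests, and they show that the square-root barrier is not intrinsic for stable noise. Nagaev and Shkol'nik (1988) and Matsui (2005) located the point where a nearly normal stable density turns into a power law, and computed the Fisher information for $\alpha$ in independent samples. The same point is responsible for our constant $4$. The truncated second moment method comes from sparse mixture detection (Ingster, 1997; Donoho and Jin, 2004). In that setting Hall and Jin (2010) considered clustered signals, and Arias-Castro and Wang (2013) considered run tests.

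Section 2 states the theorems and their consequences for testing. Section 3 evaluates the exponent $b^*$ in examples. The proofs are in the Appendix.

\section{Theoretical Results}

\subsection{Preliminaries}

We observe $Y_{1-p},\dots,Y_n$ from the stationary solution of
\begin{equation}\label{eq:ar}
\phi(B)(Y_t-\mu)=\sigma Z_t .
\end{equation}
Here $B$ is the backshift operator, $\sigma>0$, and $\phi$ is a real polynomial of degree $p\ge1$ with $\phi(0)=1$ and no zero on the unit circle. The $Z_t$ are i.i.d.\ with
\[
\chi(s):=\log Ee^{isZ_t}=-\tfrac12|s|^\alpha\{1-i\beta\,\mathrm{sgn}(s)\tan(\pi\alpha/2)\},
\]
so they are standard normal when $\alpha=2$. The solution is $Y_t=\mu+\sum_{j\in\mathbb Z}\psi_jZ_{t-j}$, where the $\psi_j$ are the Laurent coefficients of $\sigma/\phi$.

The parameters $\phi,\sigma,\mu$ are fixed, and $\beta\in[-1,1]$ may vary arbitrarily with $n$. Throughout, $n\to\infty$ and
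\begin{equation}\label{eq:regime}
\e=2-\alpha\downarrow0,\qquad L=\log(1/\e),\qquad \frac{\log n}{L}\to b\in[1,\infty).
\end{equation}
In other words, $n=\e^{-b+o(1)}$.

Fix a causal pair $(\phi,\sigma)$ whose polynomial has simple zeros. Let $\mathcal C$ be the finite class of pairs of degree $p$ with the same function $\sigma/|\phi(e^{i\omega})|$. Its members arise by replacing a conjugation-invariant set of zeros by their reciprocals. We write $P_\phi$ for the law of the sample under a member, $P_G$ for their common law at $\alpha=2$, and $\|P-Q\|=\sup_E|P(E)-Q(E)|$.

Each member is estimated by reflecting the corresponding zeros of the mean-corrected Yule--Walker fit to $Y_1,\dots,Y_n$. Denote the estimate by $(\tilde\phi,\tilde\sigma)$. As the zeros are simple, the correspondence is well defined with probability tending to one.

The \emph{largest residual rule} computes
\[
\max_{1\le t\le n}|\tilde\phi(B)(Y_t-\bar Y)|/\tilde\sigma
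\]
for every reflection. It selects the reflection with the greatest value if that value exceeds $\sqrt{2\log n}+1$, and otherwise abstains. The rule requires only the order $p$. Maximizing a standardized peak is the deconvolution criterion of Cabrelli (1985).

\begin{theorem}\label{thm:full}
Assume (\ref{eq:regime}) and $n\e/(4L)\to\lambda\in[0,\infty]$. The following hold for every member of $\mathcal C$.
\begin{enumerate}
\item[(i)] $P_\phi(E)\ge e^{-\lambda}P_G(E)-o(1)$, uniformly over events $E$.
\item[(ii)] Under $P_\phi$, the largest residual rule selects the true member with probability tending to $1-e^{-\lambda}$, and a wrong member with probability tending to $0$. Under $P_G$ it abstains with probability tending to $1$.
\end{enumerate}
Consequently $\|P_\phi-P_{\phi'}\|\to1-e^{-\lambda}$ for any two distinct members.
\end{theorem}

Now fix distinct members $(\phi^0,\sigma^0)$ and $(\phi^1,\sigma^1)$, with laws $P_0$ and $P_1$. The first is the model being checked. Let
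\[
u(z)=\frac{\sigma^1\phi^0(z)}{\sigma^0\phi^1(z)}=\sum_{j\in\mathbb Z}u_jz^j .
\]
The series $W_t=\phi^0(B)(Y_t-\mu)/\sigma^0$ equals $Z_t$ under $P_0$ and $\sum_ju_jZ_{t-j}$ under $P_1$. Since $|u|=1$ on the unit circle, the shifts of $(u_j)$ are orthonormal. Since $u$ is not a monomial, $\max_j|u_j|<1$. Define
\begin{equation}\label{eq:D}
N(y)=\#\{j:|u_j|\ge1/y\},\qquad D=\lim_{y\to\infty}\frac{N(y)}{\log y}.
\end{equation}
Proposition \ref{prop:D} shows that the limit exists and lies in $(0,\infty)$.

The residuals are $\hat Z_t=\hat\phi(B)Y_t$, $1\le t\le n$, under the following condition.
\begin{quote}
(E) Either $\hat\phi=\phi^0$, or $\hat\phi$ is $\tilde\phi^0$ with its $p$ estimated coefficients rounded to the nearest multiples of $h/\sqrt n$, for a fixed $h>0$.
\end{quote}
Rounding is Le Cam's discretization device, used for ARMA models by Kreiss (1987). The constant $h$ may be arbitrarily small.

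Fix $q_-,q_+\in(0,1/2)$ and put $q=q_-+q_+$. For $w\in\mathbb R^n$, let $\Tr(w)$ keep the coordinates strictly between the order statistics of ranks $\lceil nq_-\rceil$ and $\lceil n(1-q_+)\rceil$, and set the others to zero. The trimmed residuals are $\hat\tau=\Tr(\hat Z)$. Put
\begin{equation}\label{eq:bstar}
\kappa=D\log(1/q),\qquad
b^*=\begin{cases}2,&\kappa\le4,\\ \kappa/(\kappa-2),&\kappa>4.\end{cases}
\end{equation}

\begin{theorem}\label{thm:trim}
Assume (\ref{eq:regime}) and (E). The total variation distance between the laws of $(\hat\phi,\hat\tau)$ under $P_0$ and $P_1$ tends to $0$ if $b<b^*$, and to $1$ if $b>b^*$.
\end{theorem}

Let $\hat\rho_k$ and $\hat\pi_k$ be the sample autocorrelation and partial autocorrelation of $\hat\tau$ at lag $k$. With $r_t$ the rank of $\hat Z_t$ divided by $n$, let $\hat\gamma_k=n^{-1}\sum_{t\le n-k}(r_t-\frac12)(r_{t+k}-\frac12)$. Define $\hat\gamma^*_k$ in the same way from $\hat Z_t^2$.

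\begin{theorem}\label{thm:port}
Assume (\ref{eq:regime}) with $b<2$, and (E). For fixed $m$, samples from $P_0$ and $P_1$ can be constructed on one probability space so that their vectors
\[
\sqrt n\,(\hat\rho_k,\hat\pi_k,\hat\gamma_k,\hat\gamma_k^*)_{1\le k\le m}
\]
differ by $o_P(1)$.
\end{theorem}

\subsection{Goodness-of-fit testing}

At $\alpha=2$ the null model is correct. A test meant for unknown $\alpha$ should therefore keep its asymptotic level $\delta$ under $P_G$. By Theorem \ref{thm:full}(i), its limiting power against misplaced zeros is at most
\[
1-(1-\delta)e^{-\lambda}.
\]
To attain this bound, reject when the largest residual rule selects a member other than the null, and reject with probability $\delta$ when it abstains. The limiting rejection probability under $P_0$ is then $\delta e^{-\lambda}\le\delta$. In the limit, the sample either reveals the position of every zero or says nothing about any of them.

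The two branches of (\ref{eq:bstar}) come from two tests, both built for the given alternative. The first counts pairs of trimmed observations at a suitable lag. The second looks for the pattern of trimmed observations left by one large shock. A shock of size $x$ causes about $D\log x$ residuals to be trimmed, and that pattern occurs by chance at a given place with probability about $x^{-\kappa}$. The largest shock has order $\sqrt{n\e}$, which suggests the condition $n(n\e)^{-\kappa/2}\to0$. Theorem \ref{thm:trim} says that nothing else in the trimmed residuals gives a better exponent than these two tests.

Let $Q$ be a sum of squares of the coordinates in Theorem \ref{thm:port}, with bounded nonnegative weights. For $b<2$ and fixed $x,\eta>0$, the theorem gives
\[
P_1(Q>x+\eta)\le P_0(Q>x)+o(1).
\]
This covers the Ljung--Box, Monti, weighted and rank statistics of Cui et al. It also covers their log-determinant statistic, which is $1+o_P(1)$ times such a sum. When $b^*<b<2$, the trimmed residuals determine the correct model with probability tending to one, yet none of these statistics detects the error.

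\section{Numerical Illustration}

Suppose the two models differ by the reflection of one real zero between $a$ and $1/a$, where $0<|a|<1$. Then $D=1/\log(1/|a|)$, and $b^*=2$ exactly when $|a|\le q^{1/4}$. Table 1 is computed from (\ref{eq:bstar}); no simulation is involved.

\begin{table}[h]
\centering
\caption{The exponent $b^*$ for one misplaced real zero}\vspace{6pt}
\begin{tabular}{l|cccc}
\hline
&$|a|=0.3$&$|a|=0.5$&$|a|=0.8$&$|a|=0.9$\\ \hline
$q=0.10$&2&2&1.24&1.10\\
$q=0.02$&2&1.55&1.13&1.06\\
$q=0.002$&1.63&1.29&1.08&1.04\\ \hline
\end{tabular}
\end{table}

Cui et al.\ simulate the polynomial $(1-0.8z)(1-2z)$ and trim with $q=0.02$. Against the causal version of this model, the exponent is $1$ for the full data, about $1.55$ for the best use of the trimmed residuals, and at least $2$ for the portmanteau statistics. These are limits as $\alpha\to2$, and we make no claim about their accuracy at a given $\alpha$. The boundary case $b=b^*$ is not settled here.

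\section{Appendix}

We write ``whp'' for ``with probability tending to one'', $c$ and $C$ for positive constants, and $f_0$ for the standard normal density. The squared Hellinger distance $d_H^2(f,g)=\int(\sqrt f-\sqrt g)^2$ is subadditive over products, and $d_H$ bounds the total variation distance. Put
\[
R=\lceil\log^2n\rceil,\quad \mathcal T=\{1-p-R,\dots,n+R\},\quad a_n=\sqrt{2\log n},\quad A_n=\max(a_n,\sqrt{n\e}).
\]
Our filters decay geometrically and $E|Z_t|=O(1)$. Cutting a filter at lag $R$ therefore changes the whole sample by $O_P(n^{-k})$ for every $k$.

The L\'evy measure of $Z_t$ is
\[
\nu(dx)=c_\alpha(1+\beta\,\mathrm{sgn}\,x)|x|^{-1-\alpha}dx,\qquad
c_\alpha=\frac{\Gamma(1+\alpha)\sin(\pi\alpha/2)}{2\pi}=\frac\e2\{1+O(\e)\}.
\]
Because $\e\log n\to0$, we have, uniformly for $1\le y\le n$,
\begin{equation}\label{eq:tail}
\nu(|x|>y)=\{1+o(1)\}\,\frac{\e}{2y^2}.
\end{equation}
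Let $\Pi$ be a Poisson process of \emph{jumps} $(s,x)\in\mathbb Z\times\{|x|>1\}$, with intensity $\nu$ at each time $s$. Let $J_s$ be the sum of the jumps at time $s$. Then $Z_s=X_s+J_s$, where the $X_s$ are i.i.d.\ and independent of $\Pi$. Note that $E|J_s|=O(\e)$. Since $n(R\e)^{b+1}\to0$,
\begin{equation}\label{eq:crowd}
\text{whp no $2R+1$ consecutive times in $\mathcal T$ carry more than $b+1$ jumps.}
\end{equation}
We also use the Mecke formula (Last and Penrose, 2017, Chapter 4). It says that the expected sum of $F(z_1,\dots,z_k,\Pi\setminus\{z_1,\dots,z_k\})$ over $k$-tuples of distinct points of $\Pi$ equals the integral of $EF(z_1,\dots,z_k,\Pi)$ against the $k$-fold intensity, for every measurable $F\ge0$.

\begin{proposition}\label{prop:X}
(a) Fix $C$ and a summable sequence $v$ with $\|v\|_2=1$. For large $n$ and $0\le y\le C\sqrt L$, we have $P(|\sum_jv_jX_j|>y)\le3e^{-y^2/2}$.

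(b) The density $f_X$ of $X_s$ satisfies $d_H^2(f_X,f_0)\le\e^{2-o(1)}$.
\end{proposition}

\begin{proof}
We have $\int_{|x|\le1}x^2d\nu=1+O(\e)$, while $\int_{|x|\le1}|x|^3d\nu$ and $\int_{|x|>1}|x|\,d\nu$ are $O(\e)$. Thus, for complex $z$,
\[
\log Ee^{zX_s}=\int_{|x|\le1}(e^{zx}-1-zx)\,d\nu-z\int_{|x|>1}x\,d\nu=\frac{z^2}2+r(z),
\]
with $|r(z)|\le C\e|z|(1+|z|)^2e^{|\mathrm{Re}\,z|}$. Chernoff's bound gives (a).

Fourier inversion of the exponentially tilted density gives
\[
\frac{f_X(x)}{f_0(x)}=\int f_0(s)e^{r(x+is)}ds .
\]
Let $|x|\le3\sqrt L$. For $|s|\le L$ we have $|r(x+is)|\le\e^{1-o(1)}$. For $|s|>L$,
\[
|e^{-s^2/2+r(x+is)}|=e^{r(x)}\exp\Big\{-\int_{|y|\le1}(1-\cos sy)e^{xy}\nu(dy)\Big\}\le2e^{-c|s|^\alpha},
\]
as one sees by keeping only $|y|\le1/|s|$ in the integral. This bound also justifies the inversion. Hence $|f_X/f_0-1|\le\e^{1-o(1)}$ on $|x|\le3\sqrt L$. By (a), both densities have mass $O(\e^{9/2})$ outside this interval.
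\end{proof}

\begin{proposition}\label{prop:est}
Whichever member of $\mathcal C$ is true, $\max_t|Y_t|=O_P(A_n)$ and $\bar Y-\mu=O_P(n^{-1/2})$. Moreover, for every member,
\[
\tilde\phi-\phi=O_P(n^{-1/2}),\qquad \tilde\sigma-\sigma=O_P(n^{-1/2}+\e\log n).
\]
\end{proposition}

\begin{proof}
The bound on the maximum follows from Proposition \ref{prop:X}(a), (\ref{eq:tail}) and (\ref{eq:crowd}).

Whp no jump in $\mathcal T$ exceeds $n$ in absolute value, so we may delete all such jumps. The innovations then have mean $O(\e/n)$, which we subtract, and variance $1+O(\e\log n)$. This gives the bound on $\bar Y$.

Let $c(k)=\sum_j\psi_j\psi_{j+k}$, and expand the sample autocovariance $\hat c(k)$ in the innovations. Products $Z_sZ_{s'}$ with $s<s'$ are uncorrelated, and their squared coefficients sum to $O(1/n)$. They contribute $O_P(n^{-1/2})$. The squares contribute $c(k)V_n+O_P(1/n)$, where
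\[
V_n=n^{-1}\sum_{s=1}^nZ_s^2=1+O_P(n^{-1/2}+\e\log n).
\]
The last estimate uses $EX_s^4=O(1)$ and $EJ_s^2=O(\e\log n)$. The estimators are smooth functions of $\hat c(0),\dots,\hat c(p)$ near $c(0),\dots,c(p)$, and $\tilde\phi$ does not depend on the common factor $V_n$.
\end{proof}

For $0<c<1/2$, let $\mathcal D_c$ be the set of vectors $d$ with $\|d\|_1+\|d\|_2^2\le n^{1/2-c}$.

\begin{proposition}\label{prop:red}
Let $b<2$. Let $Y^G_t=\mu+\sum_j\psi_jG_{t-j}$, where the $G_s$ are i.i.d.\ standard normal and independent of $\Pi$.

(a) $P_\phi$ is within $o(1)$ in total variation of the law of $(Y^G_t+d_t)_{1-p\le t\le n}$, for either of
\[
d_t=\sum_{s\in\mathcal T}\psi_{t-s}J_s,\qquad d_t=\sum_{|j|\le R}\psi_jJ_{t-j}.
\]

(b) For the second choice and some $c>0$, whp $d$ belongs to $\mathcal D_c$ and has at most $n^{1/2-c}$ nonzero coordinates.

(c) Under (E), for each $c$, whp $\hat\phi$ is constant on $Y^G+\mathcal D_c$.
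\end{proposition}

\begin{proof}
(a) Since $n\e^{2-o(1)}\to0$, Proposition \ref{prop:X}(b) lets us replace $X_s$ by $G_s$ for all $s\in\mathcal T$. The sample and $Y^G+d$ are then both sums of $(\sum_{s\in\mathcal T}\psi_{t-s}G_s)_t$ and an independent vector. The two added vectors differ by $o_P(1)$ in Euclidean norm. The covariance eigenvalues of the Gaussian term are bounded away from zero, because the spectral density is. Conditioning on the added vectors proves (a).

(b) The support of $d$ has size $O_P(n\e R)$. Also $\|d\|_1=O_P(n\e)$ and, deleting jumps larger than $n$ as above, $\|d\|_2^2=O_P(n\e\log n)$. Finally $n\e=n^{1-1/b+o(1)}$ and $1-1/b<1/2$.

(c) Adding any element of $\mathcal D_c$ to $Y^G$ changes the sample autocovariances, and hence $\tilde\phi^0$, by $O_P(n^{-1/2-c}\log n)$, uniformly. For a causal Gaussian AR model the Yule--Walker estimator is asymptotically normal at rate $\sqrt n$ with nonsingular covariance (Brockwell and Davis, 1991, Theorem 8.1.1). Reflection of simple zeros is a local diffeomorphism, so the same is true of $\tilde\phi^0$. Its chance of lying within $o(n^{-1/2})$ of the boundary of a rounding cell therefore tends to zero.
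\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:full}]
(i) We may assume $\lambda<\infty$, so that $b=1$. Use the first choice of $d$ in Proposition \ref{prop:red}. Fix $\eta\in(0,1)$ and put $T=(1-\eta)\sqrt{2L}$ and $T'=(1-\eta/2)\sqrt{2L}$. By (\ref{eq:tail}), the probability that all jumps in $\mathcal T$ have $|x|\le T$ tends to $\exp\{-\lambda/(1-\eta)^2\}$.

Given this event, the variables $G_s+J_s$, $s\in\mathcal T$, are i.i.d.\ with a density $f$ satisfying $\sup|f-f_0|=O(\e)$. Hence
\[
\int_{|x|\le T'}\frac{(f-f_0)^2}{f_0}\le CT'\e^{2-(1-\eta/2)^2}.
\]
Separating the cases of one jump and of several jumps gives
\[
\int_{|x|>T'}|f-f_0|\le C\e P(|G_s|>T'-T)+C\e^2\le C\e^{1+\eta^2/4}.
\]
Thus $d_H^2(f,f_0)\le\e^{1+c}=o(1/n)$, and the conditional law of $Y^G+d$ is within $o(1)$ of $P_G$. Letting $\eta\downarrow0$ proves (i).

(ii) Under $P_G$, each series $\phi(B)(Y_t-\mu)/\sigma$ is standard Gaussian white noise, and estimation changes its maximum by $o_P(1)$. So the rule abstains whp.

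Under a stable member, Proposition \ref{prop:est} shows that estimation changes each maximum by $o_P(A_n)$. Let $\Xi$ be the largest absolute jump at times $1,\dots,n$, or zero if there is none. Let $M_0$ be the maximum for the true member, and $M_1$ that for a wrong member with residual filter $u$. We claim that
\begin{equation}\label{eq:max}
M_0\ge\Xi-o_P(A_n),\qquad M_1\le\max(a_n,\|u\|_\infty\Xi)+o_P(A_n).
\end{equation}
Cut the filters at lag $R$, fix $\eta>0$, and call a jump large if $|x|>\eta A_n$. Large jumps have intensity $O(1/n)$ per unit time. There are thus $O_P(1)$ of them in $\mathcal T$, and whp they lie in $\{1,\dots,n\}$ and are more than $2R$ apart. By (\ref{eq:crowd}), the other jumps add at most $(b+1)\eta A_n$ to any residual. By Proposition \ref{prop:X}(a), the $X_s$ contribute at most $a_n+1$ at all times whp. By independence they contribute $o_P(a_n)$ at the $O_P(R)$ times within $R$ of a large jump. As $\eta$ is arbitrary, (\ref{eq:max}) follows.

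If $\lambda<\infty$, then $A_n=O(a_n)$ and
\[
P\{\Xi>(1+\eta)a_n\}\to1-\exp\{-\lambda/(1+\eta)^2\}.
\]
If $\lambda=\infty$, then $a_n=o(A_n)$ and $P(\Xi\le xA_n)\to e^{-1/(2x^2)}$. In both cases (\ref{eq:max}) and $\|u\|_\infty<1$ show that the true member is selected with probability at least $1-e^{-\lambda}-o(1)$. By (i), the rule abstains with probability at least $e^{-\lambda}-o(1)$. This proves (ii).

Finally, (i) gives $P_\phi(E)+P_{\phi'}(E^c)\ge e^{-\lambda}-o(1)$ for all $E$, and (ii) provides an event that attains this bound.
\end{proof}

\begin{proposition}\label{prop:D}
The limit $D$ in (\ref{eq:D}) exists, and $0<D<\infty$.
\end{proposition}

\begin{proof}
For large positive $j$, partial fractions give $u_j=\sum_iQ_i(j)\zeta_i^j$, with polynomials $Q_i$ and $0<|\zeta_i|<1$. The numbers $\zeta_i/|\zeta_i|$ generate a multiplicative group. Let $m_0$ be the order of its torsion subgroup. The $m_0$-th powers of its elements form a free abelian group, with a possibly empty basis $w_1,\dots,w_r$. Along a residue class $j=m_0k+j_0$, the sequence is either eventually zero or of the form
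\[
k^a\varrho^k\{F(w_1^k,\dots,w_r^k)+o(1)\},
\]
where $0<\varrho<1$ and $F$ is a nonzero Laurent polynomial.

By Weyl's theorem, $(w_1^k,\dots,w_r^k)$ is equidistributed on the torus. The zero set of $F$ has measure zero there. So the upper density of those $k$ with $|F(w_1^k,\dots,w_r^k)|\le\eta$ tends to zero with $\eta$. The class therefore contributes $\{1+o(1)\}\log y/\log(1/\varrho)$ to $N(y)$. Negative $j$ are treated in the same way. At least one class contributes, since a Laurent polynomial of modulus one on the circle is a monomial.
\end{proof}

The next coupling is the main step in the lower bound for trimmed residuals.

\begin{proposition}\label{prop:couple}
Let $b<b^*$. Let $v=v^{(n)}$ be a deterministic filter supported on $|j|\le2R$, at $\ell^1$ distance $O(n^{-1/2})$ from either $u$ or the unit impulse. Put $\xi_t=\sum_jv_jJ_{t-j}$ for $1\le t\le n$, and let $G\sim N(0,\mathbf I_n)$ be independent of $\Pi$. On an enlarged probability space there is $\tilde G\sim N(0,\mathbf I_n)$ such that, for some $c>0$, whp
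\[
\Tr(G+\xi)=\Tr(\tilde G)\quad\text{and}\quad\#\{t:G_t\ne\tilde G_t\}\le n^{1/2-c}.
\]
\end{proposition}

\begin{proof}
Choose $g>\max(4,\kappa)$ with $b<g/(g-2)$. Choose a bounded open interval $I$ containing the normal quantiles of orders $q_-$ and $1-q_+$, such that $q'=P(G_1\notin I)$ satisfies $D\log(1/q')<g$. Let $\Cen$ replace every coordinate outside $I$ by a symbol $*$. We first show that the laws of $\Cen(G+\xi)$ and $\Cen(G)$ are at distance $o(1)$.

\emph{Step 1: one jump.} The likelihood ratio of $\Cen(G_1+a)$ to $\Cen(G_1)$ is
\[
\ell_a(w)=e^{aw-a^2/2}\quad(w\in I),\qquad \ell_a(*)=P(G_1+a\notin I)/q'.
\]
Thus $\log\sup\ell_a$ is at most $C|a|$ for all $a$, and at most $\log(1/q')$ for large $|a|$. It has a nonnegative, even, Lipschitz majorant $\omega$ with $\omega(0)=0$ and $\omega(a)=\log(1/q')$ for $|a|\ge a_0$, say. Since $N(y)\le C\log(2+y)$, dominated convergence gives
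\[
\sum_j\omega(xu_j)=\int_0^{a_0}\omega'(a)N(|x|/a)\,da=\{D\log(1/q')+o(1)\}\log|x|
\]
as $|x|\to\infty$. For the unit impulse the sum is bounded. Passing to $v$ changes it by $O(|x|/\sqrt n)$. Therefore
\begin{equation}\label{eq:one}
\prod_je^{\omega(xv_j)}\le C|x|^g,\qquad1<|x|\le\sqrt n.
\end{equation}

\emph{Step 2: the second moment.} Only jumps at times $1-2R,\dots,n+2R$ matter. Put $M=\sqrt{n\e}\,\e^{-\eta}$ with $0<\eta<1/2$. Let $\mathcal E$ be the event that these jumps all have $|x|\le M$ and are more than $8R$ apart in time. Since $b<2$,
\[
P(\mathcal E^c)\le C\e^{2\eta}+CnR\e^2\to0.
\]
Let $\Pi'$ be an independent copy of $\Pi$, with corresponding $\xi'$ and $\mathcal E'$. Put $K(a,a')=E[(\ell_a\ell_{a'})(\Cen(G_1))]$. The chi-square divergence of $\Cen(G+\xi)$, given $\mathcal E$, from $\Cen(G)$ equals
\[
P(\mathcal E)^{-2}\,E\Big[1_{\mathcal E}1_{\mathcal E'}\prod_{t=1}^nK(\xi_t,\xi_t')\Big]-1 .
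\]
We have $K(a,0)=K(0,a)=1$ and $K(a,a')\le\min(e^{\omega(a)},e^{\omega(a')})$.

Call $(s,x)\in\Pi$ and $(s',x')\in\Pi'$ neighbors if $|s-s'|\le4R$ and $|x|,|x'|\le M$. On $\mathcal E\cap\mathcal E'$ the pairs of neighbors form a matching. By (\ref{eq:one}), the product over $t$ is then at most the product of $C\min(|x|,|x'|)^g$ over this matching. Bound it by the sum of such products over all matchings of neighbors, including the empty one. By the Mecke formula, matchings with $k$ pairs contribute $\Delta^k/k!$ to the expectation, where
\[
\Delta\le CnR\iint_{1<|x|,|x'|\le M}\min(|x|,|x'|)^g\,\nu(dx)\nu(dx')\le CnR\e^2M^{g-4}.
\]
Here we used $g>4$ and $M^\e\to1$. The right side is $\e$ raised to the power
\[
1-\tfrac12(b-1)(g-2)-\eta(g-4)+o(1),
\]
which is positive for small $\eta$ because $b<g/(g-2)$. The divergence is thus at most $e^\Delta/P(\mathcal E)^2-1\to0$.

\emph{Step 3: the empirical percentiles.} Let $w=G+\xi$. Using only $\Cen(w)$ and independent randomization, construct a vector with the law of $\Cen(G)$ that equals $\Cen(w)$ whp. This vector will be $\Cen(\tilde G)$. Condition on $\Pi$ and on the two censored vectors. We shall fill in the starred coordinates of $\tilde G$ so that they are conditionally i.i.d.\ with law $\mathcal L$, that of $G_1$ given $G_1\notin I$. This makes $\tilde G$ standard normal.

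If the censored vectors differ, draw these coordinates independently. Otherwise split the starred times into $\mathcal B$, where $\xi_t\ne0$, and $\mathcal B'$, where $\xi_t=0$. The $w_t$, $t\in\mathcal B'$, are i.i.d.\ with law $\mathcal L$ and independent of those in $\mathcal B$. Draw $\tilde G$ on $\mathcal B$ independently from $\mathcal L$. Let $k$ be the number of coordinates of $w$ in $\mathcal B$ that lie above $I$, minus the corresponding number for $\tilde G$.

The number $U$ of coordinates of $w$ in $\mathcal B'$ that lie above $I$ is binomial. By unimodality, shifting a binomial law by one moves it in total variation by its largest atom. Given $k$, we can therefore draw $\tilde U$ with the law of $U$ so that $\tilde U=U+k$, except with probability $O(|k|/\sqrt{|\mathcal B'|})$. Copy $w$ on $\mathcal B'$. Then bring the upper count to $\tilde U$ by choosing $|\tilde U-U|$ coordinates uniformly on the appropriate side of $I$ and redrawing them from the opposite normal tail. By exchangeability the result is i.i.d.\ with law $\mathcal L$, independently of $\tilde G$ on $\mathcal B$.

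Whp $|\mathcal B'|\ge cn$ and $|k|\le\#\{t:\xi_t\neq0\}\le n^{1/2-c}/2$. So whp $w$ and $\tilde G$ have the same coordinates in $I$, and the same numbers of coordinates above and below $I$. The two trimming order statistics of $\tilde G$ lie in $I$ whp, and then $\Tr(w)=\Tr(\tilde G)$. Finally, $\tilde G$ differs from $G$ only where $\xi_t\ne0$ and at the $|k|$ redrawn coordinates.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:trim}]
Since $\hat\phi$ takes countably many values, almost surely the residuals are nonzero and have distinct absolute values.

\emph{Lower bound: $b<b^*$.} Replace the sample by $Y^G+d$, with the second choice of $d$ in Proposition \ref{prop:red}. If $\hat\phi=\phi^0$, Proposition \ref{prop:couple} shows that under either hypothesis $\Tr(W)$ is within $o(1)$ of a trimmed standard normal vector. As $\hat\tau$ is a function of $\Tr(W)$, we are done in this case.

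For the rounded estimator, $\sqrt n(\hat\phi-\phi^0)$ is tight, and boundedly many grid polynomials lie within $C/\sqrt n$ of $\phi^0$. Fix a sequence $\phi'$ of them, and put $w'_t=\phi'(B)(Y_t-\mu)/\sigma^0$. It suffices to show that
\begin{equation}\label{eq:target}
E\big[F(\Tr(w'))\,1\{\hat\phi=\phi'\}\big]
\end{equation}
is the same under both hypotheses up to $o(1)$, uniformly in measurable $F$ with $0\le F\le1$.

We have $w'=G'+\xi$, where $\xi$ is as in Proposition \ref{prop:couple} and $G'_t=\phi'(B)(Y^G_t-\mu)/\sigma^0$. Under both hypotheses $G'\sim N(0,\Sigma)$, where $\Sigma$ is the Toeplitz matrix with symbol $|\phi'/\phi^0|^2$. The absolute row sums of $\Sigma-\mathbf I_n$, and hence of $\Sigma^{-1}-\mathbf I_n$, are $O(n^{-1/2})$. Let $\Lambda$ be the likelihood ratio of $N(0,\Sigma)$ to $N(0,\mathbf I_n)$. Diagonalizing $\Sigma$ shows that $E\Lambda(G)^2$ and $E\Lambda(G)^{-1}$ are products of $n$ factors $1+O(1/n)$. They are bounded, so the two laws are mutually contiguous.

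For $w\in\mathbb R^n$, extended by zeros, put $\mathcal Y(w)=\mu+\sigma^0\phi'(B)^{-1}w$. On the sample, $\|Y^G-\mathcal Y(G')\|_1=O_P(1)$. By Proposition \ref{prop:red}, whp $\hat\phi(Y^G+d)=\hat\phi(\mathcal Y(G'))$, and $\hat\phi$ is constant on $\mathcal Y(G')+\mathcal D_c$ for any given $c$. By contiguity, whp $\hat\phi$ is also constant on $\mathcal Y(G)+\mathcal D_c$. Define
\[
H(w)=\Lambda(w)\,1\{\hat\phi(\mathcal Y(w))=\phi'\}.
\]
Then (\ref{eq:target}) equals $E[F(\Tr(G+\xi))H(G)]+o(1)$.

Take $\tilde G$ from Proposition \ref{prop:couple}. For a small $c$, whp $\mathcal Y(\tilde G)-\mathcal Y(G)\in\mathcal D_c$. Moreover
\[
|\log\Lambda(G)-\log\Lambda(\tilde G)|\le Cn^{-1/2}\|G-\tilde G\|_1\|G+\tilde G\|_\infty=o_P(1).
\]
So $H(G)-H(\tilde G)$ tends to zero in probability. It is bounded in $L^2$, and hence tends to zero in $L^1$. Therefore (\ref{eq:target}) equals $E[F(\Tr(\tilde G))H(\tilde G)]+o(1)$. This expectation does not depend on the hypothesis.

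\medskip
For the upper bounds put $\hat W_t=\hat\phi(B)(Y_t-\mu)/\sigma^0$. This series has the same ranks as $\hat Z_t$. The following two cases cover all $b>b^*$.

\emph{Upper bound: $\kappa>4$ and $b>\kappa/(\kappa-2)$.} Choose $\eta>0$ with $b<\kappa\{(b-1)/2-3\eta\}$. Put $y=\sqrt{n\e}\,\e^{3\eta}$ and $S=\{j:|u_j|\ge1/y\}$, so that $S\subset[-R,R]$ for large $n$. Reject if $\hat\tau$ vanishes on some translate $s+S\subset\{1,\dots,n\}$. By Proposition \ref{prop:est}, $\max_t|\hat W_t-W_t|=O_P(A_n/\sqrt n)=o_P(1)$.

Under $P_0$ the trimming order statistics of $\hat W$ converge to the normal quantiles. Given $q''>q$, there is thus a fixed set of $Z_t$-probability at most $q''$ which whp contains $Z_t$ at every trimmed time. The rejection probability is at most
\[
n(q'')^{N(y)}+o(1)=ny^{-D\log(1/q'')+o(1)}+o(1).
\]
This tends to zero when $q''$ is close to $q$.

Under $P_1$ consider jumps $(s,x)$ with $n/3\le s\le2n/3$ and $|x|>y\e^{-2\eta}$. Their number is Poisson with mean of order $\e^{-2\eta}$. Call such a jump spoiled if the remaining terms of $W_t$ exceed $\e^{-\eta}$ in absolute value at some $t\in s+S$. By the Mecke formula and Markov's inequality, the expected number of spoiled jumps is $O(R\e^\eta)$ times that mean. So whp some jump is unspoiled, and $|W_t|\ge\e^{-2\eta}-\e^{-\eta}$ throughout $s+S$. The trimming order statistics are $O_P(1)$, because $E|W_t|=O(1)$. Hence the test rejects whp.

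\emph{Upper bound: $b>2$.} Heavier trimming is a function of $\hat\tau$, so we may assume $q_-=q_+$. Choose $k\ge1$ such that $u_ju_{j+k}\ne0$ for some $j$. Let $z_-$ and $z_+$ be the quantiles of $W_t$ of orders $q/2$ and $1-q/2$. They converge to the normal quantiles $-z_0$ and $z_0$. Put $I_t=1\{z_-<W_t<z_+\}$ and $\hat I_t=1\{\hat\tau_t\ne0\}$. We claim that under either hypothesis
\begin{equation}\label{eq:pairs}
\frac1n\sum_{t\le n-k}\hat I_t\hat I_{t+k}=(1-q)^2+\mathrm{Cov}(I_0,I_k)+o_P(\e).
\end{equation}

The density of $W_t$ is uniformly bounded, and cutting its filter at lag $j$ produces a geometrically small $L^1$ error. The autocovariances of $1\{W_t\le z_\pm\}$ and of $I_tI_{t+k}$ therefore decay geometrically, uniformly in $n$. The averages of these variables are within $O_P(n^{-1/2})=o_P(\e)$ of their means.

Whp $|\hat W_t-W_t|\le n^{-1/2}(\log n)V_t$ for all $t$, where $V_t=\sum_{i=1}^p|Y_{t-i}-\mu|$. Proposition \ref{prop:X}(a) and $E|J_s|=O(\e)$ give $P(V_t>\log n)=o(\e)$. Also $P(|W_t-z_\pm|\le n^{-1/2}\log^2n)=o(\e)$. Thus $\{t:\hat W_t\le z_-\}$ and $\{t:W_t\le z_-\}$ differ in $o_P(n\e)$ elements. The first of these sets and the set of times trimmed from below are nested, and their sizes differ by $o_P(n\e)$. The upper tail is handled in the same way. Hence $\sum_t|\hat I_t-I_t|=o_P(n\e)$, which proves (\ref{eq:pairs}).

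Under $P_0$ the covariance in (\ref{eq:pairs}) is zero. It remains to bound it below by $c\e$ under $P_1$. The characteristic exponents of $(W_0,W_k)$ and of the product of its marginals are
\[
\Psi=\sum_j\chi(su_j+tu_{j+k}),\qquad\Psi_0=\sum_j\{\chi(su_j)+\chi(tu_{j+k})\}.
\]
Put $\varrho^2=s^2+t^2$. We have $|\chi(s)+s^2/2|\le C\e(|s|+|s|^3)$. By orthonormality, both exponents equal $-\varrho^2/2+O\{\e(1+\varrho)^3\}$. Their real parts are at most $-\varrho^\alpha/2$, since the $\ell^\alpha$ norm dominates the $\ell^2$ norm. It follows that $e^\Psi-e^{\Psi_0}$ has $L^1(\mathbb R^2)$ norm $O(\e)$, and differs from $e^{-\varrho^2/2}(\Psi-\Psi_0)$ by $O(\e^2)$ in that norm. The L\'evy--Khintchine formula gives
\[
\Psi-\Psi_0=\sum_j\int(e^{isu_jx}-1)(e^{itu_{j+k}x}-1)\,\nu(dx).
\]
Invert the Fourier transform and integrate over $(z_-,z_+)^2$. Replacing this square by $(-z_0,z_0)^2$ costs $o(\e)$. We obtain
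\[
\mathrm{Cov}(I_0,I_k)=\sum_j\int\zeta(u_jx)\zeta(u_{j+k}x)\,\nu(dx)+o(\e),
\]
where $\zeta(a)=P(|G_1|<z_0)-P(|G_1+a|<z_0)$ is positive for $a\ne0$. Keep one $j$ with $u_ju_{j+k}\neq0$, and restrict the integral to $1\le|x|\le2$. This gives the lower bound $c\e$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:port}]
By Proposition \ref{prop:red}, the two samples can be constructed to equal $Y^G+d^0$ and $Y^G+d^1$ whp, with a common $Y^G$. It suffices to compare each with $Y^G$. Whp the estimate $\hat\phi$ is unchanged, and the residual vectors differ in at most $k_n=(p+1)n^{1/2-c}$ coordinates.

The rank of any other residual, or of its square, moves by at most $k_n$. Hence $\hat\gamma_k$ and $\hat\gamma^*_k$ change by $O(k_n/n)$. An unchanged residual can change its trimming status only if its rank is within $k_n$ of a trimming rank. So $\hat\tau$ changes in $O(k_n)$ coordinates.

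The residuals of $Y^G$ are uniformly within $o_P(1)$ of an i.i.d.\ normal sequence. Consequently both trimmed vectors have maximum $O_P(1)$, their sample variances converge to a positive constant, and their autocorrelations at lags $1,\dots,m$ converge to zero. Thus $\hat\rho_k$ changes by $O_P(k_n/n)$. So does $\hat\pi_k$, which is a smooth function of the autocorrelations near zero. Since $k_n=o(\sqrt n)$, the theorem follows.
\end{proof}

\section*{References}
\begingroup
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

{\sc Andrews, B., Calder, M., and Davis, R. A.} (2009) Maximum likelihood estimation for $\alpha$-stable autoregressive processes. {\em Ann. Statist.}, 37, 1946--1982.

{\sc Andrews, B. and Davis, R. A.} (2013) Model identification for infinite variance autoregressive processes. {\em J. Econometrics}, 172, 222--234.

{\sc Arias-Castro, E. and Wang, M.} (2013) Distribution-free tests for sparse heterogeneous mixtures. arXiv:1308.0346.

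{\sc Bouhaddioui, C. and Ghoudi, K.} (2012) Empirical processes for infinite variance autoregressive models. {\em J. Multivariate Anal.}, 107, 319--335.

{\sc Breidt, F. J. and Davis, R. A.} (1992) Time-reversibility, identifiability and independence of innovations for stationary time series. {\em J. Time Ser. Anal.}, 13, 377--390.

{\sc Breidt, F. J., Davis, R. A., and Trindade, A. A.} (2001) Least absolute deviation estimation for all-pass time series models. {\em Ann. Statist.}, 29, 919--946.

{\sc Brockwell, P. J. and Davis, R. A.} (1991) {\em Time Series: Theory and Methods}, 2nd ed. New York: Springer.

{\sc Cabrelli, C. A.} (1985) Minimum entropy deconvolution and simplicity: a noniterative algorithm. {\em Geophysics}, 50, 394--413.

{\sc Cui, Y., Wu, R., and Fisher, T. J.} (2012) Diagnostic tests for non-causal time series with infinite variance. arXiv:1209.4013.

{\sc Donoho, D. and Jin, J.} (2004) Higher criticism for detecting sparse heterogeneous mixtures. {\em Ann. Statist.}, 32, 962--994.

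{\sc Fries, S. and Zako\"ian, J.-M.} (2019) Mixed causal-noncausal AR processes and the modelling of explosive bubbles. {\em Econometric Theory}, 35, 1234--1270.

{\sc Hall, P. and Jin, J.} (2010) Innovated higher criticism for detecting sparse signals in correlated noise. {\em Ann. Statist.}, 38, 1686--1732.

{\sc Ingster, Yu. I.} (1997) Some problems of hypothesis testing leading to infinitely divisible distributions. {\em Math. Methods Statist.}, 6, 47--69.

{\sc Jasiak, J. and Neyazi, A. M.} (2023) GCov-based portmanteau test. arXiv:2312.05373.

{\sc Kreiss, J.-P.} (1987) On adaptive estimation in stationary ARMA processes. {\em Ann. Statist.}, 15, 112--133.

{\sc Last, G. and Penrose, M.} (2017) {\em Lectures on the Poisson Process}. Cambridge University Press.

{\sc Lee, S. and Ng, C. T.} (2010) Trimmed portmanteau test for linear processes with infinite variance. {\em J. Multivariate Anal.}, 101, 984--998.

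{\sc Matsui, M.} (2005) Fisher information matrix of general stable distributions close to the normal distribution. arXiv:math/0502559.

{\sc Nagaev, A. V. and Shkol'nik, S. M.} (1988) Some properties of symmetric stable distributions close to the normal distribution. {\em Theory Probab. Appl.}, 33, 139--144.

{\sc Resnick, S. I.} (1997) Heavy tail modeling and teletraffic data. {\em Ann. Statist.}, 25, 1805--1869.

{\sc Sokol, A., Maathuis, M. H., and Falkeborg, B.} (2014) Quantifying identifiability in independent component analysis. {\em Electron. J. Stat.}, 8, 1438--1459.

\endgroup
\end{document}
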